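# A Short Proof of the Regret Bound for Planning in Open and Typed Multiagent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a large open system must plan with estimated probabilities for the actions of its peers. Eck, Shah, Doshi, and Soh showed that the resulting regret is linear in the estimation error, using six lemmas and two error recurrences. We give a self-contained proof that consists of two displayed estimates. On unnormalized beliefs, the true and the estimated Bellman backups are a single Lipschitz function evaluated at two nearby points. The proof therefore never compares two posterior beliefs or two distributions over trajectories. It also yields a smaller bound, which does not depend on the number of observations and is sharp to first order in the error.

## Introduction

An agent that shares its environment with many others cannot afford to model them all. A firefighting robot, for example, may model a few peers and infer from them how many of the whole team will fight each fire or leave to recharge. The vector of these counts is called a **configuration** (Sonu, Chen, and Doshi 2015). Eck et al. (2020) develop this approach for open multiagent systems. Their main guarantee, Theorem 2, says that if every configuration probability is estimated to within $\epsilon_{P(C)}$, then

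$$
\|V_k^*-J_k\|_\infty\le 2\epsilon_{P(C)}|\mathcal C|R_{max}\left[\gamma^{k-1}+\frac1{1-\gamma}\left(1+3\gamma\frac{|\Omega_i|}{1-\gamma}\right)\right]. \tag{1}
$$

Here $V_k^*$ is the true optimal value over $k$ steps, and $J_k$ is the return of the policy planned with the estimates. The sets of configurations and observations are $\mathcal C$ and $\Omega_i$, the discount factor is $\gamma$, and $R_{max}$ bounds the rewards.

The proof of Eq. 1 extends the two-agent analysis of Hoang and Low (2013). It follows the error separately through rewards, observation probabilities, unnormalized beliefs, posteriors, weighted continuation values, and $Q$ values. Related bounds come from the simulation lemma (Kearns and Singh 2002; Kara and Yüksel 2020; Lobel and Parr 2024) and from comparing the distributions of posteriors (Demirci, Kara, and Yüksel 2025).

In this paper, we measure the error only once, in the joint distribution of the current state and configuration. Everything that happens afterwards within a step is the same in both models. It is then enough to show that the backup is a Lipschitz function of this distribution. The argument uses no outside results, and it replaces the bracket in Eq. 1 by $1/(1-\gamma)^2$.

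## Background

We describe the planning problem and then write its Bellman equation without normalization.

### I-POMDP-Lite with Configurations

All sets are finite, and we drop the index of the subject agent. The hidden state $x=(s,M)$ consists of the environment state and the mental models of the neighbors. A step proceeds as follows.

- The agent chooses an action $a$.
- A configuration $C\in\mathcal C$ is drawn with probability $P^*(C|x)$. The agent plans with an estimate $P(C|x)$.
- The agent earns $R(x,a,C)$, where $|R|\le R_{max}$. Rewards are discounted by $\gamma\in(0,1]$.
- The next state $x'$ and the agent's signal $y$ are drawn with probability $K(x',y|x,a,C)$.

The kernel $K$ combines the transition and observation functions and is common to both models. The analysis of Eck et al. takes $y=(C,o)$ with $o\in\Omega_i$. Taking $y=o$ describes an agent that does not see configurations. Our proof covers both.

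Let $\|\cdot\|$ denote the $\ell_1$ norm. The hypothesis of Eq. 1 gives

$$
\eta\triangleq\max_x\|P^*(\cdot|x)-P(\cdot|x)\|\le\epsilon_{P(C)}|\mathcal C|. \tag{2}
$$

For a vector $u$ on states, let $uP$ be the vector on pairs given by $(uP)(x,C)=u(x)P(C|x)$, and define $uP^*$ likewise. For all vectors $u,v$ and every belief (probability vector) $b$,

$$
\|uP-vP\|=\|u-v\|,\qquad \|bP^*-bP\|\le\eta. \tag{3}
$$

For a vector $m$ on pairs, define the linear maps

$$
r_a(m)=\sum_{x,C}m(x,C)R(x,a,C),\qquad F_{a,y}(m)(x')=\sum_{x,C}m(x,C)K(x',y|x,a,C).
$$

Since $|R|\le R_{max}$ and $K$ sums to one over $(x',y)$, every signed vector $m$ satisfies

$$
|r_a(m)|\le R_{max}\|m\|,\qquad \sum_y\|F_{a,y}(m)\|\le\|m\|. \tag{4}
$$

Given $b$ and $a$, the estimated probability of the signal $y$ is $p_y=\|F_{a,y}(bP)\|$, and the estimated posterior is $B_y=F_{a,y}(bP)/p_y$. When $p_y=0$, any fixed rule may supply the belief $B_y$. The true quantities $p_y^*$ and $B_y^*$ are defined in the same way from $bP^*$.

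### Unnormalized Beliefs

For a function $W$ on beliefs, $\|W\|_\infty$ is the supremum of $|W|$ over beliefs. We extend every such function to nonnegative vectors by setting $W(\lambda b)=\lambda W(b)$ for $\lambda\ge0$. This is a standard device (see Krishnamurthy 2017, Theorem IV.1). It gives $p_yW(B_y)=W(F_{a,y}(bP))$, and likewise in the true model. For $m\ge0$, define the **backup**

$$
H_a(m,W)=r_a(m)+\gamma\sum_yW(F_{a,y}(m)). \tag{5}
$$

The Bellman equations for the estimated and true optimal values then read $V_0=V_0^*=0$ and

$$
V_k(b)=\max_aH_a(bP,V_{k-1}),\qquad V_k^*(b)=\max_aH_a(bP^*,V_{k-1}^*). \tag{6}
$$

Both sides scale with $b$, so these equations hold for all nonnegative vectors. With $k$ steps to go, the agent's policy $\pi_k(b)$ is any maximizer in the first equation.

## Many-Agent Planning under Estimation Error

### Which return is bounded?

The return of $\pi$ can be read in three ways in Eck et al. The readings need not agree, so we treat all three.

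**Definition 1 (Returns).** Let $J_0=J_0^{\rm est}=0$. With $a=\pi_k(b)$, set

$$
J_k(b)=r_a(bP^*)+\gamma\sum_yp_y^*J_{k-1}(B_y^*)=H_a(bP^*,J_{k-1}), \tag{7}
$$

$$
J_k^{\rm est}(b)=r_a(bP^*)+\gamma\sum_yp_y^*J_{k-1}^{\rm est}(B_y). \tag{8}
$$

Let $J_k^{\rm run}(b)$ be the expected discounted reward of a $k$-step run in the true environment, with initial state drawn from $b$. In this run the agent applies $\pi_k,\dots,\pi_1$ to a belief that starts at $b$ and is updated by $B_y$.

Eq. 7 is the recursion used in their proof, and Eq. 8 uses the belief update printed in their Definition 2. The return $J^{\rm run}$ is what an agent that knows only $P$ actually earns.

### Regret Bounds

**Theorem 1 (Regret bound).** *For all $k\ge1$ and $\gamma\in(0,1]$,*

$$
\|V_k^*-J_k\|_\infty\le2\eta R_{max}\sum_{t=0}^{k-1}(t+1)\gamma^t. \tag{9}
$$

**Corollary 1 (Other returns).** *Eq. 9 also holds with $J_k^{\rm est}$ or $J_k^{\rm run}$ in place of $J_k$.*

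The proofs are in Appendices A and B. For $\gamma<1$, Eq. 1 follows for each of the three returns from Eq. 2 and

$$
\sum_{t=0}^{k-1}(t+1)\gamma^t\le\frac1{(1-\gamma)^2}=\frac1{1-\gamma}\left(1+\frac{\gamma}{1-\gamma}\right).
$$

Thus the term $\gamma^{k-1}$ can be dropped from Eq. 1, and the factor $3|\Omega_i|$ can be replaced by $1$.

### Can the constant be improved?

Take an observed state in $\{0,\pm1\}$, actions $\pm1$, and configurations labeled $0,\pm1$. State $0$ moves to $aC$, the other states are absorbing, and the reward equals the next state. For $0<\eta<1$, let $P$ give probability $\eta/2$ to each of $\pm1$, and let $P^*$ give probability $\eta$ to $+1$. Both put their remaining mass on $0$.

Under $P$ the two actions are equivalent, so always playing $-1$ is optimal. Under $P^*$, always playing $a$ from state $0$ has expected reward $a\,(1-(1-\eta)^{t+1})$ at time $t$. The three returns coincide here. For fixed $k$, the regret is at least

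$$
2\sum_{t=0}^{k-1}\gamma^t\left(1-(1-\eta)^{t+1}\right)=2\eta\sum_{t=0}^{k-1}(t+1)\gamma^t-O(\eta^2).
$$

Hence the coefficient of $\eta$ in Eq. 9 is best possible.

The example also explains our convention for $R_{max}$, which Eck et al. call the largest reward. Subtracting $1$ from every reward makes the largest reward zero and leaves the regret unchanged. In Eq. 1, $R_{max}$ must therefore bound the absolute value of the rewards.

### How does the proof differ from earlier ones?

Hoang and Low (2013) and Eck et al. (2020) divide by the probability of a signal, estimate the error of the quotient, and multiply by that probability again. This produces the factor $3$ in Eq. 1, and treating each signal separately produces $|\Omega_i|$. Demirci, Kara, and Yüksel (2025) treat analogues of both $J$ and $J^{\rm run}$ on general state spaces. They bound distances between the distributions of posteriors, and then invoke regularity and robustness results for fully observed processes. Our proof has no counterpart to these estimates on posteriors.

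The simulation lemma (Kearns and Singh 2002; Lobel and Parr 2024) evaluates one fixed policy in two models. Ross et al. (2009) and Kara and Yüksel (2020) give sensitivity bounds under partial observability, and Theorem 3.1 of the latter is a regret bound of the same form as Eq. 9. That route is already short for $J^{\rm run}$, and we do not claim the size of the bound as new there. It does not directly bound $J$, the quantity in the proof of Eck et al., because $\pi$ applied to *true* posteriors need not be optimal in the estimated model. Applying the lemma on the belief space does not help either, since the two distributions of the next belief can have disjoint supports for arbitrarily small $\eta$. Our proof of Theorem 1 works on Eqs. 6 and 7 as they stand. It needs no history-dependent policies, couplings, or distributions over trajectories.

The individual tools are known. Lipschitz continuity of the value function follows from the piecewise linear representation of Smallwood and Sondik (1973), although we prove it directly. Accumulating one-step errors by induction is classical (e.g., Müller 1997). The joint distribution $bP$ appears in Hoang and Low, who set it aside to save computation. Caduri Kalif and Indelman (2026, Theorem 6) use unnormalized updates and a Lipschitz value to bound the error of filtering with a nominal model. Our contribution is the observation that the Lipschitz estimate, stated for the backup as a function of $bP$, is already the entire one-step error bound.

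## Concluding Remarks

The regret bound for many-agent planning follows from one property of the Bellman backup: it is Lipschitz in the joint distribution of state and configuration. The sampling of neighbors enters only through $\eta$. Any method that estimates configuration probabilities with uniformly small $\ell_1$ error therefore has the same guarantee.

## Appendix A: Proof for Theorem 1

**Strategy.** We show that $V_k^*$ and $J_k$ both stay close to $V_k$. Define

$$
L_k=R_{max}\sum_{t=0}^{k-1}\gamma^t,\qquad D_k=\eta R_{max}\sum_{t=0}^{k-1}(t+1)\gamma^t.
$$

Then $L_0=D_0=0$, $\;L_k=R_{max}+\gamma L_{k-1}$, and $D_k=\gamma D_{k-1}+\eta L_k$.

**Lemma 1 (Lipschitz Backup).** *For $k\ge1$, the functions $m\mapsto H_a(m,V_{k-1})$ and $V_k$ are $L_k$-Lipschitz on nonnegative vectors.*

**Proof.** The function $V_0=0$ is $L_0$-Lipschitz. If $V_{k-1}$ is $L_{k-1}$-Lipschitz, then by Eqs. 4 and 5,

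$$
\begin{aligned}
|H_a(m,V_{k-1})-H_a(m',V_{k-1})|
&\le|r_a(m-m')|+\gamma L_{k-1}\sum_y\|F_{a,y}(m-m')\|\\
&\le L_k\|m-m'\|.
\end{aligned}
$$

The map $u\mapsto uP$ preserves distances by Eq. 3. So $V_k$ is a maximum of $L_k$-Lipschitz functions, and is itself $L_k$-Lipschitz. $\square$

**Proof of Theorem 1.** We show by induction on $k$ that

$$
\|V_k^*-V_k\|_\infty\le D_k\qquad\text{and}\qquad\|J_k-V_k\|_\infty\le D_k. \tag{10}
$$

Both hold for $k=0$. Let $W$ satisfy $\|W-V_{k-1}\|_\infty\le D_{k-1}$. For every belief $b$ and action $a$,

$$
\begin{aligned}
|H_a(bP^*,W)-H_a(bP,V_{k-1})|
&\le\gamma D_{k-1}+|H_a(bP^*,V_{k-1})-H_a(bP,V_{k-1})|\\
&\le\gamma D_{k-1}+\eta L_k=D_k.
\end{aligned}
$$

The first step uses $\sum_yp_y^*=1$, and the second uses Lemma 1 and Eq. 3. Taking $W=V_{k-1}^*$ and maximizing both backups over $a$ gives the first bound in Eq. 10. Taking $W=J_{k-1}$ and $a=\pi_k(b)$ gives the second. Adding the two bounds gives Eq. 9. $\square$

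## Appendix B: Proof for Corollary 1

By the first bound in Eq. 10, it suffices to show that each return is within $D_k$ of $V_k$.

**Proof for $J^{\rm est}$.** We use induction from $k=0$. Let $a=\pi_k(b)$ and $\Delta=bP^*-bP$. By Eqs. 6 and 8,

$$
J_k^{\rm est}(b)-V_k(b)=r_a(\Delta)+\gamma\sum_y(p_y^*-p_y)V_{k-1}(B_y)+\gamma\sum_yp_y^*\,(J_{k-1}^{\rm est}-V_{k-1})(B_y).
$$

Eqs. 3 and 4 give $\sum_y|p_y^*-p_y|\le\sum_y\|F_{a,y}(\Delta)\|\le\eta$. Also $|V_{k-1}(B_y)|\le L_{k-1}$, because $V_{k-1}$ is $L_{k-1}$-Lipschitz and vanishes at $0$. The absolute value of the right side is therefore at most $\eta R_{max}+\gamma\eta L_{k-1}+\gamma D_{k-1}=D_k$. $\square$

**Proof for $J^{\rm run}$.** This is the one-action case of Eq. 10. Fix $b$ and $k$. The agent's action is a function of the list $h$ of signals received so far. Form a model with hidden state $(x,h)$, where $|h|\le k$, and with a single action. This action executes the agent's choice at $h$ and appends the new signal to $h$. States with $|h|=k$ occur only after the last reward, and we make them absorbing with reward zero. The same $\eta$ and $R_{max}$ are valid for this model.

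With one action, Eq. 6 simply computes expected returns. Starting from $x\sim b$ and the empty list, the true value of the new model is thus $J_k^{\rm run}(b)$. Its estimated value is the return $U_k(b)$ of the same agent when configurations are drawn from $P$. In that case the agent's belief is the exact posterior, so conditioning on the first signal gives $U_k(b)=H_{\pi_k(b)}(bP,U_{k-1})$, with $U_0=0$. This is the recursion for $V_k$, so $U_k=V_k$. The first bound in Eq. 10, applied to the new model, now gives $|J_k^{\rm run}(b)-V_k(b)|\le D_k$. $\square$
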